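# Bilinear Substitutes for the Jordan Product in Interior Point Maps over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

By theorems of Monteiro and Pang and of Yoshise, the interior point map $(x\circ y,F)$ of a monotone complementarity problem over a symmetric cone is a homeomorphism over all weights in the interior of the cone. We determine which bilinear maps can replace the Jordan product here, requiring that the duality gap be bounded for each fixed weight. If any open cone of weights is acceptable, these maps correspond to the subspaces of the Lie algebra of the cone that have the dimension of the cone and contain no nonzero element with purely imaginary spectrum. If the cone of weights must be full, as it is for the Jordan product, then up to scaling the Jordan product is the only choice on every simple algebra of rank at least three. On a second order cone, the choices are exactly its twists by 3-forms of comass at most $1/\sqrt3$.

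**Key words.** Complementarity problem, symmetric cone, interior point map, weighted trajectory, Monteiro–Zhang family

## 1 Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $K$. Put $\mathcal D:=\operatorname{int}K\times\operatorname{int}K$. The mixed complementarity problem is

$$\text{(CP)}\qquad\text{Find }(x,y,z)\in K\times K\times\Re^m\ \text{ s.t. }\ F(x,y,z)=0,\ \ \langle x,y\rangle=0 .$$

Interior point trajectories involve only the restriction of $F$ to $\mathcal D\times\Re^m$, for which we adopt the hypotheses of [9, 14].

**Assumption 1.1** The map $F:\mathcal D\times\Re^m\to V\times\Re^m$ is continuous, and

**(i)** $F(x,y,z)=F(x',y',z')$ implies $\langle x-x',y-y'\rangle\ge0$;

**(ii)** $z$ is bounded along every sequence along which $(x,y)$ and $F(x,y,z)$ are bounded;

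**(iii)** $F(x,y,z)=F(x,y,z')$ implies $z=z'$.

For a bilinear map $B:V\times V\to V$ and a nonempty open cone $\Omega\subseteq V$ of *weights*, define

$$H_B(x,y,z):=(B(x,y),F(x,y,z)),\qquad \mathcal U:=\{(x,y)\in\mathcal D:\ B(x,y)\in\Omega\}.$$

For $B=\circ$ and $\Omega=\operatorname{int}K$, Yoshise [14, Theorem 3.10] proved that $H_B$ maps $\mathcal U\times\Re^m$ homeomorphically onto $\Omega\times F(\mathcal U\times\Re^m)$. Monteiro and Pang [9] had treated symmetric matrices, where $\circ$ is the symmetrization of Alizadeh, Haeberly and Overton [2]. The resulting weighted centers and paths are studied further in [4, 8].

The Jordan product does not occur in the statement of (CP). We therefore ask whether the homeomorphism theorem singles it out, and if not, which other products satisfy the theorem.

**Definition 1.2** The pair $(B,\Omega)$ is *admissible* if

**(A1)** for every $m\ge 0$ and every $F$ satisfying Assumption 1.1, $H_B$ maps $\mathcal U\times\Re^m$ homeomorphically onto $\Omega\times F(\mathcal D\times\Re^m)$;

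**(A2)** for every $w\in\Omega$, the gap $\langle x,y\rangle$ is bounded on $\{(x,y)\in\mathcal D: B(x,y)=w\}$.

By (A1), every strictly feasible problem has a unique trajectory $B(x,y)=tw$, $t>0$. By (A2), the gap along it is $O(t)$. We do not assume that $B$ vanishes on complementary pairs.

If $T$ and $g$ are invertible linear maps with $gK=K$, we call $(B,\Omega)$ *equivalent* to the pair formed by $TB(gx,g^{-T}y)$ and $T\Omega$. Equivalence preserves admissibility. The products equivalent to $\circ$ are the symmetrizations of the Monteiro–Zhang family [11, 13], up to a linear change of the weights.

The closest earlier work is that of Monteiro and Zanjácomo [10]. They gave sufficient conditions under which a general, possibly nonlinear, map of symmetric matrices has the properties found in [9]. Another nonlinear system of weights is due to Chua [5]. The bilinear forms that vanish on complementary pairs were studied by Rudolf, Noyan, Papp and Alizadeh [12], and Gowda and Tao [7] identified them with the Lie algebra of the cone. We know of no earlier condition on a product that is both necessary and sufficient for the homeomorphism theorem, even for symmetric matrices.

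After the preparations of Section 2, Section 3 gives a test for admissibility that does not involve $F$.

Section 4 determines all admissible products (Theorem 4.1). For real symmetric matrices they are the maps $\pi(XY)$, where $\pi$ is linear and no nonzero matrix in its kernel has only real eigenvalues. For matrices of order at least three, the Monteiro–Zhang family is a lower-dimensional part of this class.

Every admissible pair satisfies $\Omega\subseteq B(u,\operatorname{int}K)$ for all $u\in\operatorname{int}K$. We call the pair *full* if equality holds for some $u$, as it does for the Jordan product at $u=e$. Section 5 determines the full pairs (Theorem 5.5). On a simple algebra of rank at least three they form exactly the Monteiro–Zhang family. Second order cones of dimension at least four carry others, described by the sharp constant $1/\sqrt3$.

Section 6 carries the homogeneous model of [3, 14] over to all admissible pairs, and Section 7 mentions some remaining questions.

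## 2 Some lemmas on the Lie algebra of the cone

We write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. Let $\mathfrak g$ be the space of linear maps $A$ with $\exp(tA)K=K$ for all $t\in\Re$. A pair $(x,y)\in K\times K$ is *complementary* if $\langle x,y\rangle=0$. A *derivation* is a linear map $D$ with $[D,L(x)]=L(Dx)$ for all $x$.

**Proposition 2.1**

**(i)** $A\in\mathfrak g$ if and only if $\langle Ax,y\rangle=0$ for all complementary pairs.

**(ii)** $A\in\mathfrak g$ if and only if $A-L(Ae)$ is a derivation. Derivations are skew-adjoint, annihilate $e$ and preserve every simple ideal.

**(iii)** For $x\in\operatorname{int}K$, $L(x)$ is positive definite, and $g=P(x^{-1/2})$ is self-adjoint with $gK=K$, $gx=e$ and $ge=x^{-1}$.

**(iv)** $\langle x-x',x^{-1}-x'^{-1}\rangle<0$ for distinct $x,x'\in\operatorname{int}K$.

**(v)** $\|L(v)\|\le\|v\|$. If $V$ is simple then $\operatorname{Tr}L(v)=(n/r)\operatorname{tr}v$.

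*Proof:* For (i) see [7]. The rest is in Chapters II–IV and VIII of [6]; (iv) expresses the strict convexity of $-\log\det$. ∎

For an idempotent $c$, let $V(c,\lambda)$ be the $\lambda$-eigenspace of $L(c)$. For a Jordan frame $c_1,\dots,c_r$, let $V=\bigoplus_{i\le j}V_{ij}$ be the Peirce decomposition.

**Proposition 2.2** Let $V$ be simple, $V_0:=V(c_1,0)$ and $W:=V(c_1,\frac12)=\bigoplus_{j\ge2}V_{1j}$. For $u\in V_0$ put $\sigma(u):=2L(u)|_W$. Then every $V_{ij}$ is nonzero, and for $u,v\in V_0$ and $a,a'\in V_{1j}$ $(j\ge2)$,

$$2\sigma(u\circ v)=\sigma(u)\sigma(v)+\sigma(v)\sigma(u),\qquad \langle\sigma(u)a,a'\rangle=\langle u,c_j\rangle\langle a,a'\rangle .$$

*Proof:* See Chapter IV of [6]. The last formula follows from $a\circ a'=\frac12\langle a,a'\rangle(c_1+c_j)$. ∎

For a linear map $A$, define

$$\rho(A):=\max\{|\operatorname{Re}\lambda|:\ \lambda\text{ is a complex eigenvalue of }A\}.$$

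**Lemma 2.3** Let $A\in\mathfrak g$, $x\in\operatorname{int}K$, $g=P(x^{-1/2})$, $v=gAx$ and $\tilde A=gAg^{-1}$. Then $\tilde A=L(v)+D$ for a derivation $D$, and

$$\langle Ax,x^{-1}\rangle=\langle Ae,e\rangle,\qquad \rho(A)\le\|v\|,\qquad \|\tilde A\|^2\le 2n\|v\|^2+n\|A\|^2 .$$

*Proof:* The decomposition holds because $\tilde A\in\mathfrak g$ and $\tilde Ae=v$. On each simple ideal, $A$ and $\tilde A$ have the same trace. Proposition 2.1 (v) thus gives $\operatorname{tr}(Ae)=\operatorname{tr}v=\langle Ax,x^{-1}\rangle$. The real parts of the eigenvalues of $\tilde A$ are bounded in modulus by the norm of its symmetric part $L(v)$. Finally, in the Frobenius norm,

$$\|\tilde A\|_F^2=\|L(v)\|_F^2+\|D\|_F^2=2\|L(v)\|_F^2-\operatorname{Tr}A^2 .\qquad∎$$

The next lemma is a two-sided form of the Collatz–Wielandt argument.

**Lemma 2.4** If $A\in\mathfrak g$ and $\rho(A)=0$, then for every $\epsilon>0$ there is an $x\in\operatorname{int}K$ with $\epsilon x\pm Ax\in K$.

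*Proof:* Since $\exp(tA)$ grows at most polynomially, the integrals

$$x_\pm:=\int_0^\infty\exp(-\epsilon t)\exp(\pm tA)e\,dt$$

converge to points of $\operatorname{int}K$. They satisfy $(\epsilon I\mp A)x_\pm=e$. For $x=x_++x_-$ we obtain $\epsilon x\pm Ax=2\epsilon x_\pm$. ∎

## 3 A criterion for the homeomorphism property

With $B$ we associate linear maps $B_x$ and $A_a$ by

$$B_xy:=B(x,y),\qquad \langle A_ax,y\rangle:=\langle a,B(x,y)\rangle .$$

Thus $A_ax=B_x^Ta$. When $B_x$ is invertible, we put $y_w(x):=B_x^{-1}w$.

**Proposition 3.1 (cf. Theorem 3.10 of [14])** The pair $(B,\Omega)$ is admissible if and only if it satisfies (A2) and

**(a)** $A_a\in\mathfrak g$ for every $a\in V$;

**(b)** for every $x\in\operatorname{int}K$, $B_x$ is invertible and $B_x^{-1}\Omega\subseteq\operatorname{int}K$;

**(c)** $\langle A_a^2x,y\rangle\ge0$ for all $a\in V$ and $(x,y)\in\mathcal U$.

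*Proof:* We first restate (c), assuming (b). Let $w\in\Omega$ and $y=y_w(x)$. Every direction $h$ has the form $A_ax$. The derivative $k$ of $y_w$ in this direction satisfies $B(h,y)+B(x,k)=0$. Pairing with $a$ gives $\langle h,k\rangle=-\langle A_a^2x,y\rangle$. As $\operatorname{int}K$ is convex, (c) is equivalent to

$$\langle x-x',y_w(x)-y_w(x')\rangle\le0\qquad(x,x'\in\operatorname{int}K,\ w\in\Omega).\tag{1}$$

*Necessity.* We use three test maps with $m=0$.

For $F=x$, (A1) gives $\Omega\subseteq B_x(\operatorname{int}K)$. Since $\Omega$ is open, (b) follows.

Suppose that two points of $\mathcal U$ have the same weight and that their difference $(h,k)$ has $\langle h,k\rangle>0$. As in Lemma 3.9 of [14], take $F=y-\langle k,x\rangle k/\langle h,k\rangle$. This map satisfies Assumption 1.1 and has the same value at both points, which contradicts the injectivity of $H_B$. Hence (1) holds.

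Let $(x^*,y^*)$ be complementary and $w\in\Omega$. The map $F=x-y$ sends $\mathcal D$ onto $V$. So for each $t>0$ there is an $(x_t,y_t)\in\mathcal D$ with $x_t-y_t=x^*-y^*$ and $B(x_t,y_t)=tw$. Applying (A2) to $(x_t/t,y_t)$, we find

$$\|x_t-x^*\|^2=\langle x_t-x^*,y_t-y^*\rangle\le\langle x_t,y_t\rangle=O(t).$$

Thus $B(x^*,y^*)=0$, and Proposition 2.1 (i) gives (a).

*Sufficiency.* By (a) and Lemma 2.3,

$$B(x,x^{-1})=w^0:=B(e,e)\qquad(x\in\operatorname{int}K).\tag{2}$$

Let $w\in\Omega$. For small $\gamma>0$ we have $w':=w-\gamma w^0\in\Omega$ and

$$y_w(x)=\gamma x^{-1}+y_{w'}(x).$$

By Proposition 2.1 (iv), inequality (1) is therefore strict for $x\ne x'$. Together with Assumption 1.1 (i) and (iii), this makes $H_B$ injective on the open set $\mathcal U\times\Re^m$. By invariance of domain, $H_B$ is a homeomorphism onto its image.

It remains to attain $(w,f)$, where $f=F(x_0,y_0,z_0)$ and $(x_0,y_0)\in\mathcal D$. Decrease $\gamma$ so that also $b:=y_0-\gamma x_0^{-1}\in K$. Define

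$$Y_\theta(x):=\gamma x^{-1}+\theta y_{w'}(x)+(1-\theta)b\qquad(0\le\theta\le1),$$

with $Y_\theta:=Y_0$ for $\theta<0$ and $Y_\theta:=Y_1$ for $\theta>1$. Each $Y_\theta$ satisfies (1) strictly. Hence

$$(\theta,x,y,z)\mapsto(\theta,\ y-Y_\theta(x),\ F(x,y,z))$$

is continuous and injective on $\Re\times\mathcal D\times\Re^m$, and so is open. The set $\Theta$ of those $\theta$ for which $(\theta,0,f)$ is attained is thus open, and it contains $0$.

For any corresponding solution, (A2) gives $\langle x,y\rangle\le C+\langle x,b\rangle$ with $C$ independent of $\theta$. From $\langle x-x_0,y-y_0\rangle\ge0$ we get

$$\gamma\langle x,x_0^{-1}\rangle+\langle x_0,y\rangle\le C+\langle x_0,y_0\rangle .$$

So $x$ and $y$ are bounded. Since $y-\gamma x^{-1}\in K$, the point $x^{-1}$ is bounded too, and $(x,y)$ stays in a compact subset of $\mathcal D$. Assumption 1.1 (ii) bounds $z$. Therefore $\Theta$ is closed, and $1\in\Theta$. As $Y_1=y_w$, the proof is complete. ∎

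## 4 Classification of admissible products

**Theorem 4.1** A bilinear map $B$ belongs to an admissible pair if and only if

$$A_a\in\mathfrak g\quad\text{and}\quad\rho(A_a)>0\qquad\text{for every }a\ne0.\tag{3}$$

In that case:

**(i)** There is a largest cone $\Omega_B$ for which $(B,\Omega_B)$ is admissible. It is convex and contains $B(e,e)$.

**(ii)** A pair $(x,y)\in K\times K$ is complementary if and only if $B(x,y)=0$.

*Proof:* Let $(B,\Omega)$ be admissible. Then $A_a\in\mathfrak g$ by Proposition 3.1. Suppose that $\rho(A_a)=0$, and let $w\in\Omega$. Choose $x$ by Lemma 2.4 and put $y=y_w(x)\in K$. Then

$$|\langle a,w\rangle|=|\langle A_ax,y\rangle|\le\epsilon\langle x,y\rangle .$$

By (A2), the right side tends to zero with $\epsilon$. So $a$ is orthogonal to the open set $\Omega$, and $a=0$.

Conversely, assume (3). By continuity and homogeneity, there is a $\delta>0$ with $\rho(A_a)\ge\delta\|a\|$ for all $a$. Fix $x\in\operatorname{int}K$ and use the notation of Lemma 2.3 for $A=A_a$. That lemma gives

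$$\|a\|\le\delta^{-1}\|v\|,\qquad\|\tilde A\|\le C\|v\|,$$

where $C$ depends on neither $x$ nor $a$. In particular $a\mapsto v=gB_x^Ta$ is bijective, so $B_x$ is invertible. Since $\langle v,g^{-1}y\rangle=\langle a,B(x,y)\rangle$, we also have

$$\|g^{-1}y\|\le\delta^{-1}\|B(x,y)\|\qquad(y\in V).\tag{4}$$

Hence $\langle x,y\rangle=\langle e,g^{-1}y\rangle\le\sqrt r\,\delta^{-1}\|B(x,y)\|$. This proves (A2) for every weight. It extends to $x\in K$ by continuity, and with Proposition 2.1 (i) it proves (ii).

Now write $y_w(x)=g(e+\eta)$. Applying (4) to $y_w(x)-x^{-1}$ and using (2), we get $\|\eta\|\le\delta^{-1}\|w-w^0\|$. Moreover,

$$\langle A_a^2x,y_w(x)\rangle=\langle\tilde Av,e+\eta\rangle=\|v\|^2+\langle\tilde Av,\eta\rangle\ge(1-C\|\eta\|)\|v\|^2 .$$

It follows that $w^0$ is an interior point of the convex cone

$$\{w:\ y_w(x)\in K\text{ and }\langle A_a^2x,y_w(x)\rangle\ge0\text{ for all }x\in\operatorname{int}K,\ a\in V\}.$$

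Let $\Omega_B$ be its interior. By Proposition 3.1, $(B,\Omega_B)$ is admissible and $\Omega_B$ contains every other admissible cone of weights. ∎

By (2), the weight $B(e,e)$ always gives the usual central path. Admissible products differ in the trajectories that surround it.

**Corollary 4.2** Let $V=\mathcal S_p$ be the algebra of real symmetric $p\times p$ matrices. Then $B$ belongs to an admissible pair if and only if $B(X,Y)=\pi(XY)$ for a linear map $\pi:\Re^{p\times p}\to\mathcal S_p$ whose kernel contains no nonzero matrix with only real eigenvalues.

*Proof:* The elements of $\mathfrak g$ are the maps $A:X\mapsto\frac12(NX+XN^T)$. They satisfy $\langle AX,Y\rangle=\operatorname{Tr}(NXY)$ and $\rho(A)=\rho(N)$. So (a) means that $B(X,Y)=\pi(XY)$, where $\langle a,\pi(Z)\rangle=\operatorname{Tr}(N_aZ)$ and $N_a$ is linear in $a$.

Choose any basis of $\Re^p$ and any partition into blocks. Let $\mathcal T$ and $\mathcal T'$ consist of the matrices that are block upper triangular in this basis, with symmetric and skew-symmetric diagonal blocks respectively. Then $\dim\mathcal T=n$, and $\mathcal T'$ is the annihilator of $\mathcal T$ for the form $\operatorname{Tr}(NZ)$. Hence $\pi|_{\mathcal T}$ is singular exactly when $N_a\in\mathcal T'$ for some $a\ne0$.

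By the real Jordan form, the union of all $\mathcal T$ is the set of matrices with real spectrum. The union of all $\mathcal T'$ is the set of matrices with purely imaginary spectrum. Theorem 4.1 now applies. ∎

**Example 4.3** For arbitrary numbers $\theta_{ij}>0$, put

$$B(X,Y)_{ij}:=\theta_{ij}(XY)_{ij}+\theta_{ji}(XY)_{ji}.$$

A nonzero $Z\in\ker\pi$ has $\operatorname{Tr}Z^2<0$, so $B$ belongs to an admissible pair. In the Monteiro–Zhang family, every element of the kernel is similar to a skew-symmetric matrix and has $\operatorname{Tr}Z^3=0$. This fails here if $\theta_{12}\theta_{23}\theta_{31}\ne\theta_{21}\theta_{32}\theta_{13}$.

In general, $B$ is determined up to a linear change of weights by the subspace $\{A_a:a\in V\}$ of $\mathfrak g$, and (3) is an open condition on this subspace. The admissible products thus form a manifold of dimension $n(\dim\mathfrak g-n)$. For $\mathcal S_p$ this is $p^2(p^2-1)/4$, whereas the Monteiro–Zhang family has dimension $p(p+1)/2-1$.

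## 5 Products with a full cone of weights

A *twist* is a linear map $x\mapsto D_x$ from $V$ to its derivations such that $D_xy=-D_yx$. This identity is one of the axioms for the dynamical correspondences of Alfsen and Shultz [1]. The associated *twisted product* is

$$x\star y:=x\circ y+D_xy .$$

It has $e$ as a two-sided identity. The form $\omega(x,y,z):=\langle D_xy,z\rangle$ is alternating, so $\langle x\star y,z\rangle$ is invariant under cyclic permutations. For $B=\star$ we therefore have $A_a=B_a=L(a)+D_a$.

**Lemma 5.1**

**(i)** If $B_e=I$ and (b) holds with $\Omega=\operatorname{int}K$, then $B_x\in\mathfrak g$ for all $x\in V$.

**(ii)** Every full admissible pair is equivalent to $(\star,\operatorname{int}K)$ for some twisted product.

*Proof:* (i): For small $\epsilon$ of either sign, the map $B_{e+\epsilon x}^{-1}=I-\epsilon B_x+O(\epsilon^2)$ sends $K$ into $K$. For a complementary pair $(y,a)$ this gives $0\le-\epsilon\langle B_xy,a\rangle+O(\epsilon^2)$. Hence $\langle B_xy,a\rangle=0$.

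(ii): Let $\Omega=B(u,\operatorname{int}K)$. Taking $g=P(u^{1/2})$ and $T=(B_ug^{-T})^{-1}$, we may assume that $B_e=I$ and $\Omega=\operatorname{int}K$. Then $A_ae=a$, so (a) gives $A_a=L(a)+D_a$ with derivations $D_a$. Thus

$$\langle a,B(x,y)-x\circ y\rangle=\langle D_ax,y\rangle .$$

This form is skew in $(x,y)$ and vanishes for $y=e$, so $B_xe=x$. By (i), $B_x-L(x)$ is a derivation, and the form is also skew in $(a,y)$. It is therefore alternating, and $B(x,y)=x\circ y+D_xy$ is a twisted product. ∎

**Lemma 5.2** For a twisted product, $(\star,\operatorname{int}K)$ is admissible if and only if

$$Q:=\langle a\star(a\star x),y\rangle\ge0\quad\text{whenever }a,y\in V,\ x\in\operatorname{int}K,\ x\star y\in K.\tag{5}$$

In that case the pair is full.

*Proof:* Condition (a) is clear, and (A2) follows from $\operatorname{tr}(x\star y)=\langle x,y\rangle$. For $x\in\operatorname{int}K$, the map $B_x\in\mathfrak g$ has a positive definite symmetric part. Lyapunov's formula $B_x^{-1}=\int_0^\infty\exp(-tB_x)\,dt$ then gives (b). By continuity in the weight, (c) is equivalent to (5). Fullness holds with $u=e$. ∎

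**Lemma 5.3** If $V$ is simple of rank at least three and (5) holds, then the twist is zero.

*Proof:* The derivation $D_x$ annihilates $x$ and $e$, and hence every polynomial in $x$. By density, $D_xy=0$ whenever $x$ and $y$ lie in the span of one Jordan frame. In particular,

$$D_c=0\ \text{ on }V(c,0)\text{ and on }V(c,1)\quad\text{for every idempotent }c.\tag{6}$$

*Step 1: a formula for $Q$.* We use the notation of Proposition 2.2. For $u\in V_0$ we have $D_uc_1=-D_{c_1}u=0$, so $D_u$ preserves $V_0$ and $W$. Likewise $J:=2D_{c_1}|_W$ is a skew-adjoint map of $W$ that commutes with every $\sigma(u)$. We claim that

$$D_u|_W=-\tfrac12J\sigma(u)\qquad(u\in V_0).\tag{7}$$

By linearity it suffices to take $u=c_2$ for an arbitrary frame containing $c_1$. On $V_{1j}$ with $j\ge3$, both sides vanish. On $V_{12}$ we have $\sigma(c_2)=I$, and $D_{c_1+c_2}=0$ by (6). This proves (7).

Let $x,y\in V_0$ and $a\in W$. By (7),

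$$y\star a=\tfrac12(I-J)\sigma(y)a,\qquad a\star x=\tfrac12(I+J)\sigma(x)a,$$

$$\sigma(D_xy)=[D_x,\sigma(y)]=-\tfrac12J[\sigma(x),\sigma(y)].$$

Cyclic invariance gives $4Q=4\langle y\star a,a\star x\rangle=\langle(I-J)^2\sigma(x)\sigma(y)a,a\rangle$. The symmetric part of this operator is

$$(I+J^2)\sigma(x\circ y)-J[\sigma(x),\sigma(y)]=(I+J^2)\sigma(x\star y)+(I-J^2)\sigma(D_xy).$$

Suppose now that $x\star y=c_2$ and $0\ne a\in V_{13}$. Then $\sigma(c_2)a=0$ and $Ja\in V_{13}$. Proposition 2.2 yields

$$4Q=(\|a\|^2+\|Ja\|^2)\,\langle D_xy,c_3\rangle .\tag{8}$$

*Step 2: choice of $x$.* Let $\xi\in V_{23}$ and $\zeta:=D_{c_2}\xi$. Then $\zeta$ is orthogonal to $c_2$ and $\xi$, and $D_{c_3}\xi=-\zeta$ by (6). Put $x=e-c_1+\epsilon\xi$. For small $\epsilon$, the equation $x\star y=c_2$ has a solution in $V_0$ of the form

$$y=c_2-\epsilon\,\xi\star c_2+O(\epsilon^2)=c_2-\epsilon(\tfrac12\xi-\zeta)+O(\epsilon^2).$$

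Consequently

$$\langle D_xy,c_3\rangle=\epsilon\,\omega(c_3,\xi,y)=-\epsilon\langle\zeta,y\rangle=-\epsilon^2\|\zeta\|^2+O(\epsilon^3).$$

For $\delta>0$ we have $x+\delta c_1\in\operatorname{int}K$ and $(x+\delta c_1)\star y=c_2$. Applying (5) and letting $\delta\to0$ shows that (8) is nonnegative. Hence $\zeta=0$.

The frame and its ordering were arbitrary. So for each primitive idempotent $c$, the map $D_c$ vanishes on $V(c,\frac12)$, and by (6) it is zero. These idempotents span $V$. ∎

A simple algebra of rank two is $\Re\times E$, where $E$ is a Euclidean space of dimension at least two, and $K=\{(x_0,\bar x):x_0\ge|\bar x|\}$. Its derivations are the skew-adjoint maps of $E$. Its twisted products are therefore

$$x\star y=(x_0y_0+\bar x\cdot\bar y,\ \ x_0\bar y+y_0\bar x+\bar x\times\bar y),$$

where $(u\times v)\cdot z$ is an arbitrary alternating 3-form on $E$. The *comass* of this form is

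$$\chi:=\max\{|u\times v|:\ |u|=|v|=1\}.$$

**Lemma 5.4** For $V=\Re\times E$, condition (5) holds if and only if $\chi\le1/\sqrt3$.

*Proof:* For $x\in\operatorname{int}K$, the map $b\mapsto b\star x=B_x^Tb$ is invertible. Define $b$ by

$$b\star x=a\star(a\star x).$$

Then $Q=\langle b,x\star y\rangle$. So (5) says that $b\in K$ for all $a\in V$ and $x\in\operatorname{int}K$.

*Step 1: computation of $b$.* By homogeneity and continuity, it suffices to consider

$$x=(1,t\nu),\qquad a=(a_0,a_1\nu+q),$$

with $0<t<1$ and orthonormal $\nu,q\in E$. Put

$$Jv:=\nu\times v,\quad M:=-J^2,\quad R:=(I-tJ)^{-1},\quad\mu:=|Jq|^2,\quad s:=q\times Jq-\mu\nu .$$

Then $0\preceq M\preceq\chi^2I$, and both $R^TR$ and the symmetric part of $R$ equal $(I+t^2M)^{-1}$. Since the 3-form is alternating, $s$ is orthogonal to $\nu$ and $q$, and

$$|s|^2\le\chi^2\mu-\mu^2 .\tag{9}$$

Write $b=(b_0,b_1\nu+b_\perp)$ with $b_\perp\perp\nu$, and put $a'=a-a_0e$. Direct multiplication gives

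$$\begin{aligned}
b\star x&=\big(b_0+tb_1,\ (tb_0+b_1)\nu+(I-tJ)b_\perp\big),\\
a'\star(a'\star x)&=\big(a_1^2+1,\ t(a_1^2-\mu)\nu+ta_1(I+M)q-ts\big).
\end{aligned}$$

Also $a\star(a\star x)=(a_0^2e+2a_0a')\star x+a'\star(a'\star x)$. With

$$a_\pm:=a_0\pm a_1,\qquad\beta_\pm:=\frac{1\mp t\mu}{1\pm t},\qquad h:=\frac t2R(I+M)q,$$

we obtain

$$b_0\pm b_1=a_\pm^2+\beta_\pm,\qquad b_\perp=a_+(q+h)+a_-(q-h)-tRs .$$

Thus $\Delta:=b_0^2-b_1^2-|b_\perp|^2$ is given by

$$\Delta=\big[a_+^2a_-^2-2a_+a_-(1-|h|^2)\big]+\beta_+\beta_--t^2|Rs|^2+\sum_\pm\big[d_\pm a_\pm^2+2t\epsilon_\pm a_\pm\big],\tag{10}$$

where $\epsilon_\pm:=Rs\cdot(q\pm h)$ and $d_\pm:=\beta_\mp-|q\pm h|^2$. Using $\mu=q\cdot Mq$, we can write $d_\pm=q\cdot\phi_\pm(M)q$ with

$$\begin{aligned}
\phi_\pm(\lambda)&=\pm\frac{t(1+\lambda)}{1\mp t}-\frac{\pm t(1+\lambda)+t^2(1+\lambda)^2/4}{1+t^2\lambda}\\
&=\frac{t^2(1+\lambda)\,[\,3-\lambda\pm t(1+5\lambda)\,]}{4(1\mp t)(1+t^2\lambda)} .
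\end{aligned}\tag{11}$$

*Step 2: necessity.* Suppose that $\chi^2>1/3$. Choose orthonormal $\nu,q$ with $|\nu\times q|=\chi$. Then $Mq=\chi^2q$, and $s=0$ by (9). For $a_+=0$, formula (10) becomes

$$\Delta=\beta_+\beta_-+\phi_-(\chi^2)a_-^2 .$$

As $t\to1$, the bracket in (11) for $\phi_-(\chi^2)$ tends to $2-6\chi^2<0$. Fixing $t$ near $1$ and taking $a_-$ large gives $\Delta<0$. Hence $b\notin K$.

*Step 3: sufficiency.* Let $\chi^2\le1/3$ and put $\theta:=t^2/(1-t^2)$. Since $\beta_\pm>0$, we need only show that $\Delta\ge0$.

We have $\|R\|\le1$ and $|h|\le2t/3$, and (9) gives $|s|\le1/6$. Hence the first bracket in (10) is at least $-1$, while

$$\beta_+\beta_-=1+(1-\mu^2)\theta\ge1+\tfrac89\theta,\qquad t^2|Rs|^2\le\tfrac1{36}\theta .$$

From $R=I+tJR$ and $s\cdot q=0$ we get $|Rs\cdot q|\le t\chi/6\le t/9$. Therefore $|\epsilon_\pm|\le2t/9$.

For $0\le\lambda\le1/3$ we have $1+5\lambda\le3-\lambda$, so the bracket in (11) is at least $\frac83(1-t)$. It follows that

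$$d_\pm\ge\frac{2t^2(1-t)}{3(1+t)},\qquad d_\pm a_\pm^2+2t\epsilon_\pm a_\pm\ge-\frac{t^2\epsilon_\pm^2}{d_\pm}\ge-\frac8{27}\theta .$$

Altogether, $\Delta\ge(\frac89-\frac1{36}-\frac{16}{27})\theta>0$. ∎

**Theorem 5.5** A pair $(B,\Omega)$ is admissible and full if and only if it is equivalent to $(\star,\operatorname{int}K)$, where $\star$ acts separately on the simple ideals of $V$ and is

**(i)** the Jordan product on every ideal of rank other than two;

**(ii)** a twisted product of comass at most $1/\sqrt3$ on every ideal of rank two.

A product with a nonzero twist is not equivalent to the Jordan product.

*Proof:* If $x$ and $y$ lie in different simple ideals, then $D_xy=-D_yx$ lies in both and is zero. So twists, and condition (5), split over the simple ideals. An ideal of rank one has no nonzero derivation. The classification now follows from Lemmas 5.1–5.4.

An equivalence replaces the space $\{A_a\}$ by a conjugate space. For the Jordan product, all its elements have real spectrum. For a twisted product, $A_a=L(a)+D_a$ is normal because $[D_a,L(a)]=L(D_aa)=0$. It therefore has a nonreal eigenvalue whenever $D_a\ne0$. ∎

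For products with an identity, (A2) is not needed, and the theorem of [14] can be taken in its original form.

**Corollary 5.6** Let $B$ be bilinear with $B(e,x)=B(x,e)=x$, and let $\Omega=\operatorname{int}K$. Then $H_B$ maps $\mathcal U\times\Re^m$ homeomorphically onto $\operatorname{int}K\times F(\mathcal U\times\Re^m)$ for every $F$ satisfying Assumption 1.1 if and only if $B$ is one of the products $\star$ of Theorem 5.5.

*Proof:* Sufficiency follows from (A1), which forces $F(\mathcal U\times\Re^m)=F(\mathcal D\times\Re^m)$.

Conversely, $F=x$ maps $\mathcal U$ onto $\operatorname{int}K$, because $(x,e)\in\mathcal U$. Hence (b) holds, and by Lemma 5.1 (i), $B(x,\cdot)-L(x)$ is a derivation. The same argument with $F=y$ applies to $B(\cdot,y)-L(y)$. The form $\langle B(x,y)-x\circ y,a\rangle$ is thus skew in $(y,a)$ and in $(x,a)$, so $B$ is a twisted product. The derivation of (c) in Proposition 3.1 used only (b) and injectivity. Therefore (5) holds, and Lemmas 5.3 and 5.4 apply. ∎

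**Example 5.7** On complex Hermitian $p\times p$ matrices, consider

$$B(X,Y)=\tfrac12\big(\exp(i\varphi)XY+\exp(-i\varphi)YX\big),\qquad|\varphi|<\pi/2 .$$

Then $B/\cos\varphi$ is a twisted product with $D_XY=\frac i2\tan\varphi\,[X,Y]$. The maps $A_a$ are normal and satisfy (3), so every such $\varphi$ admits an open cone of weights. For $p\ge3$, all positive definite weights are allowed only when $\varphi=0$. For $p=2$, the Pauli basis gives $\chi=|\tan\varphi|$, and all positive definite weights are allowed exactly when $|\varphi|\le\pi/6$.

## 6 Trajectories of the homogeneous model

Let $\psi:K\to V$ be continuous and monotone. The model of [3, 14] uses the cone $K_{\rm H}=K\times\Re_+$, the variables $x_{\rm H}=(x,\tau)$ and $y_{\rm H}=(y,\kappa)$, and the maps

$$\psi_{\rm H}(x_{\rm H}):=\big(\tau\psi(x/\tau),\,-\langle\psi(x/\tau),x\rangle\big),\qquad F_{\rm H}:=y_{\rm H}-\psi_{\rm H}(x_{\rm H}).$$

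On $\operatorname{int}K_{\rm H}$, the map $\psi_{\rm H}$ is monotone and satisfies $\langle x_{\rm H},\psi_{\rm H}(x_{\rm H})\rangle=0$ [14, Proposition 5.3 and Theorem 5.4]. An *asymptotic solution* is a limit of interior points along which $F_{\rm H}\to0$ and $\langle x_{\rm H},y_{\rm H}\rangle\to0$.

**Corollary 6.1 (cf. Theorem 5.5 of [14])** Let $(B,\Omega)$ be admissible. Take an interior point $(x^0_{\rm H},y^0_{\rm H})$ with $w:=B(x^0,y^0)\in\Omega$, and let $f$ be the value of $F_{\rm H}$ there. For $t\in(0,1]$, the system

$$B(x,y)=tw,\qquad\tau\kappa=t\tau^0\kappa^0,\qquad F_{\rm H}=tf$$

has a unique interior solution. These solutions form a bounded path whose accumulation points as $t\to0$ are asymptotic solutions. If some asymptotic solution has $\tau^*>0$ (respectively $\kappa^*>0$), then every such accumulation point has $\tau>0$ (respectively $\kappa>0$).

*Proof:* By Proposition 3.1, the product $(B(x,y),\tau\kappa)$ is admissible with the weights $\Omega\times\Re_{++}$. Since $F_{\rm H}(tx^0_{\rm H},ty^0_{\rm H})=tf$, the path exists and is unique. Monotonicity and (A2) give

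$$t\langle x_{\rm H},y^0_{\rm H}\rangle+t\langle x^0_{\rm H},y_{\rm H}\rangle\le\langle x_{\rm H},y_{\rm H}\rangle+t^2\langle x^0_{\rm H},y^0_{\rm H}\rangle=O(t).$$

So the path is bounded, and its accumulation points are asymptotic solutions.

The rest follows [3, 14]. For interior points we have $\langle x'_{\rm H},\psi_{\rm H}(x_{\rm H})\rangle+\langle x_{\rm H},\psi_{\rm H}(x'_{\rm H})\rangle\le0$. Let $x'_{\rm H}$ run through a sequence defining an asymptotic solution $(x^*_{\rm H},y^*_{\rm H})$. In the limit we obtain $\tau^*\kappa(t)+\kappa^*\tau(t)\le t\langle x^*_{\rm H},f\rangle$, that is,

$$\frac{\tau^*}{\tau(t)}+\frac{\kappa^*}{\kappa(t)}\le\frac{\langle x^*_{\rm H},f\rangle}{\tau^0\kappa^0}.\qquad∎$$

## 7 Concluding remarks

Near the central weight, the homeomorphism theorem depends only on the spectral condition (3). With a full cone of weights, it characterizes the Jordan product up to equivalence, unless $K$ has a second order cone of dimension at least four as a factor. Three questions remain open here:

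- an explicit description of $\Omega_B$ when the pair is not full;
- the classification of products without an identity when (A2) is dropped;
- whether the freedom in Corollary 4.2 can make Newton systems cheaper or better conditioned.
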